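# Linear statistics of trapped white-noise Schrödinger operators: Coulomb gas pressure, failure of WKB and crystallization of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sums ${\sf L}=t\sum_i\phi(u-b_i)$ over the eigenvalues of $-t^{-2}\partial_x^2+U(x)+\frac{2}{t\sqrt\beta}\xi(x)$ on the half-line, where $\xi$ is white noise and $t\to\infty$. For $U(x)=x$ the eigenvalues form a rescaled Airy$_\beta$ process. We allow any $\beta>0$ and any continuous trap $U$ growing at least like a positive power. The wall $\phi$ is locally Lipschitz, has slope bounded below, and decays exponentially at $-\infty$ together with its slope. It need not be positive or monotone. We prove four results. *(i)* In every such trap, $-t^{-2}\log\mathbb E\,e^{-\sf L}\to\int_0^\infty p(u-U(x))\,dx$, where $p$ is the pressure of the edge Coulomb gas. *(ii)* Under the tilted law, the local limits of the noise on the scale of the wavelength are reflectionless wherever the density of that gas is positive. *(iii)* The WKB formula of Krajenbrink and Le Doussal holds for all $u$ if and only if its saddle point equation is monotone. *(iv)* For the pulled linear wall we obtain the Airy$_\beta$ rate function in elliptic integrals, and the noise becomes a cnoidal wave above an explicit threshold.

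---

The Airy$_\beta$ point process describes the edge of the Gaussian $\beta$ ensembles. It is also the reversed spectrum of a Schrödinger operator with a linear potential and white noise [2]. Its large deviations govern the lower tail of the Kardar-Parisi-Zhang (KPZ) equation, which has been computed in several ways [3–7].

Krajenbrink and Le Doussal [1] showed that four of these computations agree for a class of positive increasing walls. Their central link is between the Coulomb gas and a WKB treatment of the operator, in which the optimal noise varies slowly compared with the wavelength. They left open the walls with several saddle points, the walls which split the support of the gas, and the pulled gas. In the bulk, pulling was known to split the support [10].

Tsai [6] justified the WKB treatment for the KPZ wall, through a variational principle special to that wall. Zhong [8] proved the Coulomb gas large deviation principle for the Airy$_\beta$ process at integer $\beta$. Quastel and Rodriguez [9] extended the case $\beta=2$ to the Airy line ensemble. These last two results use the random matrix structure of the linear trap, and they do not describe the noise that produces a deviation.

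In this Letter we work directly with the operator, so the trap can be changed. We find that non-monotone saddle point equations and split supports are the same phenomenon. When it occurs, the noise lowers its cost by oscillating at the scale of the wavelength, as in the Peierls instability of a one-dimensional metal [11]. WKB then fails, but the optimal cost per unit length is still the pressure of the Coulomb gas. Complete proofs are in the Supplementary material.

*Setting.* Fix $\beta>0$. A **wall** is a locally Lipschitz function $\phi:\mathbb R\to\mathbb R$ such that, for some $C,c>0$ and almost everywhere,
$$\phi'\ge -C\ \text{ on }\mathbb R,\qquad |\phi(z)|+|\phi'(z)|\le Ce^{cz}\ \text{ for } z\le0. \tag{1}$$
Examples are $e^z$, $z_+^a$ with $a\ge1$, $-z_+$, and all functions in $C_c^\infty$. A **trap** is a continuous function $U$ on $[0,\infty)$ with $U(x)\ge x^\alpha$ for some $\alpha>0$ and all large $x$. Put $F_u(b)=\phi(u-b)$ and
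$$\mathcal H_t=-t^{-2}\partial_x^2+U(x)+\frac{2}{t\sqrt\beta}\,\xi(x),\qquad {\sf L}=t\sum_iF_u(b_i), \tag{2}$$
where the $b_i$ are the Dirichlet eigenvalues of $\mathcal H_t$. For $U(x)=x$, the points $-t^{2/3}b_i$ form the Airy$_\beta$ process [2].

*Coulomb gas.* Let $\rho_{\rm Ai}(b)=\sqrt{b_+}/\pi$. Because masses are infinite, we define the logarithmic energy of a signed measure $\sigma$ by duality:
$$\|\sigma\|_*^2=\sup_{g\in C_c^\infty}\Big[2\int g\,d\sigma-\|g\|^2\Big],\qquad \|g\|^2=\frac1{2\pi^2}\iint\Big(\frac{g(b)-g(b')}{b-b'}\Big)^2db\,db'.$$
For smooth compactly supported $\sigma$ of mass zero this is $-\iint\log|b-b'|\,d\sigma\,d\sigma$. For positive measures $\rho$ we set, with the normalization of [8],
$$\mathcal J(\rho)=\frac\beta2\|\rho-\rho_{\rm Ai}\|_*^2+\frac{2\beta}3\int(-b)_+^{3/2}d\rho,\qquad \Sigma_\phi(u)=\inf_\rho\Big[\mathcal J(\rho)+\int F_u\,d\rho\Big]. \tag{3}$$
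The infimum runs over $\mathcal J(\rho)<\infty$. The function $W_{\rm Ai}(\zeta)=-\frac23\operatorname{Re}(-\zeta)^{3/2}$ satisfies $\Delta W_{\rm Ai}=2\pi\rho_{\rm Ai}$.

**Proposition 1.** *For every wall and every $u$ there is a unique continuous subharmonic function $W_u$ on $\mathbb C$ such that $W_u-W_{\rm Ai}$ is bounded and*
$$\Omega_u:=F_u-\beta W_u\ge0\ \text{ on }\mathbb R,\qquad \rho_u:=\tfrac1{2\pi}\Delta W_u\ \text{ is carried by } K_u:=\{b\in\mathbb R:\Omega_u(b)=0\}. \tag{4}$$
*The measure $\rho_u$ has a density and is the unique minimizer in (3). The function $\Sigma_\phi$ is $C^1$ and vanishes at $-\infty$. Its derivative, the pressure, is*
$$p_\phi(u)=\int\phi'(u-b)\,d\rho_u(b). \tag{5}$$

We write $S_u$ for the support of $\rho_u$, and $\hat K_u$ for the set of non-isolated points of $K_u$.

*Large deviations in a trap.* The same pressure governs all traps.

**Theorem 1.** *For every $\beta>0$, wall $\phi$, trap $U$ and $u\in\mathbb R$,*
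$$\lim_{t\to\infty}-\frac1{t^2}\log\mathbb E\,e^{-\sf L}=\Sigma^U_\phi(u):=\int_0^\infty p_\phi(u-U(x))\,dx. \tag{6}$$
*Suppose also that $U^{-1}(A)$ is Lebesgue null whenever $A$ is. Then the following large deviation principles hold at speed $t^2$.*

*(a) The measure $t^{-1}\sum_i\delta_{b_i}$ has, in the vague topology, the rate function $\sup_{\phi\in C_c^\infty}[\Sigma_\phi^U(0)-\int\phi(-b)\,d\rho]$. For $U(x)=x$ this is $\mathcal J(\rho)$.*

*(b) If $\phi$ is globally Lipschitz, ${\sf L}/t^2$ has the rate function $l\mapsto\sup_{B\in\mathbb R}[\Sigma^U_{B\phi}(u)-Bl]$.*

*Sum rule.* Call a real potential $V$ **admissible** if it is periodic and locally square integrable, or if it is a finite-gap potential. Let $\nu$ be the density of states of $-\partial^2+V$, let $\gamma\ge0$ be its Lyapunov exponent, and let $\langle\cdot\rangle$ denote the spatial mean. The cost of $V$ per unit length is
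$$\mathcal E_u(V)=\frac\beta8\langle V^2\rangle+\int F_u\,d\nu. \tag{7}$$

**Theorem 2.** *For every wall, every $u$ and every admissible $V$,*
$$\mathcal E_u(V)=p_\phi(u)+\int\Omega_u\,d\nu+\beta\int\gamma\,d\rho_u. \tag{8}$$
*Both integrals are nonnegative, and $\inf_V\mathcal E_u(V)=p_\phi(u)$.*

Thus a cheap potential has few states where $\Omega_u>0$, and is nearly transparent where $\rho_u>0$. For $\phi=0$, (8) is a classical trace formula [19]. The use of sum rules with positive terms follows Killip and Simon [16]. Equilibrium problems are also known to select finite-gap operators in the small dispersion limit of KdV [14] and for orthogonal polynomials with varying weights [15].

*The tilted noise.* In the variable $y=tx$ the operator becomes $-\partial_y^2+U(y/t)+V_t(y)$, where $V_t=\frac2{\sqrt{\beta t}}\mathsf B'$ and $\mathsf B$ is a Brownian motion. We extend $V_t$ by zero to $y<0$. Potentials are said to converge when their primitives vanishing at $0$ converge locally uniformly.

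Let $\mathcal R_u$ be the set of real $V\in L^2_{\rm loc}(\mathbb R)$ such that:

- $-\partial^2+V$ is limit point at $\pm\infty$, and $S_u\subset\operatorname{spec}(-\partial^2+V)\subset\hat K_u$;
- $V$ is reflectionless on $\{\rho_u>0\}$, that is, its half-line Weyl functions satisfy $m_+(b+i0)=-\overline{m_-(b+i0)}$ for almost every $b$ in this set.

**Theorem 3.** *Fix a wall, a trap, $u\in\mathbb R$ and $X>0$. Sample the noise from the tilted law $e^{-\sf L}\,\mathbb P/\mathbb E e^{-\sf L}$, and let $x$ be independent and uniform on $[0,X]$. Then $(x,V_t(tx+\cdot))$ is tight as $t\to\infty$. In every limit $(x,V)$, conditionally on $x$, the potential $V$ is stationary and belongs almost surely to $\mathcal R_{u-U(x)}$.*

*Range of validity of the WKB method.* The method of [1] minimizes (7) over constant potentials only. It predicts $\Sigma_\phi^{\rm WKB}(u)=\int_{-\infty}^up_\phi^{\rm WKB}$, where
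$$p_\phi^{\rm WKB}(u)=\min_{v\in\mathbb R}\Big[\frac\beta8v^2+\frac1\pi\int_0^\infty\phi(u-v-k^2)\,dk\Big]. \tag{9}$$
With $z=u-v$, the saddle point equation is $\tau(z)=u$, where
$$\tau(z)=z+\frac4{\beta\pi}f(z),\qquad f(z)=\int_0^\infty\phi'(z-k^2)\,dk. \tag{10}$$

**Theorem 4.** *For a wall $\phi$ the following are equivalent:*

*(a) $\Sigma_\phi^{\rm WKB}(u)=\Sigma_\phi(u)$ for all $u$;*

*(b) for all $u$ the gas has one cut, in the sense that $[\min S_u,\infty)\subset K_u$;*

*(c) $\tau$ is nondecreasing.*

*If they fail, then $\Sigma_\phi(u)<\Sigma_\phi^{\rm WKB}(u)$ for all large $u$.*

In [1], strict monotonicity of $\tau$ was imposed to make the saddle point unique. Up to flat pieces of $\tau$, it is also necessary: beyond it, no choice among the saddle points is correct for all $u$. Theorems 1 and 4 prove the WKB formula for the monomial walls of exponent at least one and for the exponential wall.

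*Pulled walls.* For $\lambda>0$ and $T>0$ consider
$$\phi_T(z)=-\beta\lambda T\log(1+e^{z/T}),\qquad \phi_0(z)=-\beta\lambda z_+.$$
The wall $\phi_0$ is the KPZ wall with negative amplitude. Now (7) is the Peierls–Fröhlich grand potential at temperature $T$ and chemical potential $u$. Belokolos [12] found the one-gap solution of that deterministic problem, and Krichever [13] solved a lattice version. We show that the tilted noise converges to this one-gap potential.

**Theorem 5.** *Let $\phi=\phi_T$ with $T\ge0$.*

*(i) Either $S_u=[e_1,\infty)$ and $\mathcal R_u$ contains only the constant $e_1$, or $S_u=[e_1,e_2]\cup[e_3,\infty)$ and every element of $\mathcal R_u$ is a translate of*
$$V(y)=e_1+e_2-e_3+2(e_3-e_2)\operatorname{sn}^2\big(\sqrt{e_3-e_1}\,y,\,k\big),\qquad k^2=\frac{e_3-e_2}{e_3-e_1}. \tag{11}$$
*The pair in Theorem 3 therefore converges in law, and the phase in (11) is uniform.*

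*(ii) The second case occurs for some $u$ if and only if*
$$\sqrt T<\frac\lambda\pi\max_{s\in\mathbb R}\int_0^\infty\frac{dy}{\cosh^2((s-y^2)/2)}.$$

*(iii) Let $T=0$. For $u\le-\lambda^2/3$ we have $\rho_u=\rho_{\rm Ai}$ and $\Sigma_\phi(u)=0$. For $u>-\lambda^2/3$ the second case occurs, and this range of $u$ is parametrized bijectively by $k\in(0,1)$ as follows. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$, and $\mathbf K',\mathbf E'$ those of modulus $\sqrt{1-k^2}$. With $q=2\lambda\mathbf K'/\pi$ and $r=\mathbf E'/\mathbf K'$,*
$$(e_1,e_2,e_3)=q^2\,(k^2-2r,\ 1-2r,\ 1+k^2-2r). \tag{12}$$
*With $d=(e_1+e_2+e_3)/2$ and $M_n=e_1^n+e_2^n+e_3^n-2d^n$,*
$$u=\frac d3+\frac{M_2\mathbf K}{6\lambda q},\qquad p_\phi(u)=-\frac{\beta M_2}{12},\qquad \Sigma_\phi(u)=-\frac{\beta uM_2}{24}+\frac{\beta M_3}{180}. \tag{13}$$

At fixed $u>0$ and $\lambda\to0$, these formulas give a gap $e_3-e_2\sim16u\,e^{-2-\pi\sqrt u/\lambda}$. If exponentially small terms are dropped, (13) becomes the linear wall formula of [1], continued to negative amplitude.

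In conclusion, the pressure of the edge Coulomb gas is the least cost per unit length of a one-dimensional potential. This is why it controls traps for which no matrix model is available. We have not treated walls whose slope is unbounded below. For general walls we have also not determined which stationary law on $\mathcal R_u$ is selected.

---

# Supplementary material

We write $p=p_\phi$, and drop the index $u$ when it is fixed.

## 1. Mathematical preliminaries

### 1.1 Subharmonic functions and the Hilbert transform

We use the following facts from potential theory [18]:

- the maximum principle for subharmonic functions bounded above;
- compactness in $L^1_{\rm loc}$ of locally bounded families of subharmonic functions;
- the continuity principle: a subharmonic function is continuous if its restriction to the support of its Riesz measure is finite and continuous;
- Hadamard's theorem: a subharmonic function of order less than $2$ is the genus one logarithmic potential of its Riesz measure, plus an affine function.

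The Hilbert transform $\mathsf Hw(k)=\frac1\pi\,{\rm p.v.}\!\int\frac{w(k')}{k-k'}dk'$ is antisymmetric on $L^2$. For real $b_0$, the map $\kappa=\sqrt{b_0-\zeta}$ sends $\mathbb C\setminus[b_0,\infty)$ onto the right half-plane.

Consider a continuous subharmonic function with Riesz measure $\mu$ on $(b_0,\infty)$. Suppose that, in the variable $\kappa$, it equals $\operatorname{Re}P(\kappa)$ plus the Poisson integral of an even $w\in L^2$, where $P$ is a real odd polynomial. The Cauchy–Riemann equations then give
$$\pi\mu\big((-\infty,b_0+k^2]\big)=\operatorname{Im}P(ik)-\mathsf Hw(k)\quad\text{for a.e. }k>0. \tag{S1}$$

### 1.2 Admissible potentials

The following facts are classical [17,19,20]. The Lyapunov exponent is continuous and subharmonic, with $\Delta\gamma=2\pi\nu$. It vanishes exactly on the spectrum, which is the support of $\nu$. It is bounded on every half-line $[b_0,\infty)$, and $\gamma(\zeta)\le1+|\zeta|+\langle|V|\rangle$.

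Any finite union of nondegenerate compact intervals and one right half-line is the spectrum of a finite-gap potential. Such a potential is smooth, bounded and quasi-periodic.

Let $V$ have period $\ell$, and let $N(b)=\nu((-\infty,b])$. The Dirichlet and Neumann counting functions on one period satisfy
$$n^D\le\ell N\le n^N\le n^D+2. \tag{S2}$$
At $\zeta=b+i\epsilon$, with diagonal Green function $G=-1/(m_++m_-)$, Kotani's identities are
$$\Big\langle\frac1{\operatorname{Im}m_\pm}\Big\rangle=\frac{2\gamma}\epsilon,\quad \langle\operatorname{Im}G\rangle=\partial_\epsilon\gamma,\quad \Big\langle\Big(\frac1{\operatorname{Im}m_+}+\frac1{\operatorname{Im}m_-}\Big)\frac{|m_++\overline{m_-}|^2}{|m_++m_-|^2}\Big\rangle=4\Big(\frac\gamma\epsilon-\partial_\epsilon\gamma\Big). \tag{S3}$$

For admissible $V$ and $b_0$ below its spectrum, put $\tilde V=V-b_0$ and $\Gamma(k)=\gamma(b_0+k^2)$. Then
$$\int_{\mathbb R}\Gamma=\frac\pi2\langle\tilde V\rangle,\qquad\int_{\mathbb R}k^2\Gamma=\frac\pi8\langle\tilde V^2\rangle,\qquad \pi N(b_0+k^2)=k-\mathsf H\Gamma(k). \tag{S4}$$

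We recall the derivation. For large $\kappa$, the equation $r'+2\kappa r+r^2=\tilde V$ has, by contraction, a solution with $\sup|r|=O(\kappa^{-1/2})$. This solution satisfies $2\kappa r\to\tilde V$ in mean square, and $\gamma(b_0-\kappa^2)=\kappa+\langle r\rangle$. Average the equation and use the Poisson representation of the positive harmonic function $\gamma$:
$$\frac1\pi\int\frac{\kappa\,\Gamma(k)}{\kappa^2+k^2}dk=\langle r\rangle=\frac{\langle\tilde V\rangle}{2\kappa}-\frac{\langle\tilde V^2\rangle}{8\kappa^3}+o(\kappa^{-3}).$$
Monotone convergence gives the first two identities in (S4), and (S1) gives the third.

### 1.3 Entropy

We use Talagrand's inequality on Wiener space [21]. Suppose that a law $\mathbb Q$ for $V_t$ has finite relative entropy ${\rm Ent}(\mathbb Q)$ with respect to $\mathbb P$. Then there are a Brownian motion $\mathsf B$ and a random $v\in L^2(\mathbb R_+)$, on a common space, such that
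$$\frac2{\sqrt{\beta t}}\mathsf B'+v\ \text{ has law }\mathbb Q,\qquad \frac{\beta t}8\,\mathbb E\int v^2\le{\rm Ent}(\mathbb Q). \tag{S5}$$

## 2. Details for the Section "Coulomb gas"

We prove Proposition 1, except for the continuity of $p$, which is proved in Section 3.2. Constants are uniform for $u\le u_0$, where $u_0$ is arbitrary.

### 2.1 Construction

By (1), the function $\psi=F/\beta-W_{\rm Ai}$ on $\mathbb R$ is bounded below and tends to $+\infty$ at $-\infty$. It is at most a constant $C_1$ on $[0,\infty)$.

Consider the family of subharmonic $w$ with $w-W_{\rm Ai}$ bounded above and $\beta w\le F$ on $\mathbb R$. It contains $W_{\rm Ai}+\inf\psi$. For each member, the maximum principle off $[0,\infty)$ gives $w-W_{\rm Ai}\le C_1$. Hence $w-W_{\rm Ai}$ lies below the Poisson extension of $\min(\psi,C_1)$, which is continuous. The upper regularization $W$ of the supremum therefore belongs to the family, and $h=W-W_{\rm Ai}$ is bounded.

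The contact set $K$ is closed. Poisson modification on small discs shows that $W$ is harmonic off $K$. Since $W=F/\beta$ on $K$, the continuity principle shows that $W$ is continuous.

If $\tilde W$ also has the properties in Proposition 1, then $W-\tilde W$ is nonnegative and bounded. It is subharmonic off the support of $\Delta\tilde W$ and vanishes on that support. So $\tilde W=W$.

### 2.2 Bounds and regularity

On $K$ we have $\psi=h\le C_1$, so $K$ is bounded below. For translates $\chi$ of a fixed smooth bump, $\int\chi\,d(\rho-\rho_{\rm Ai})=\frac1{2\pi}\int h\Delta\chi$ is bounded. Hence
$$\rho([b,b+1])\le C(1+|b|)^{1/2}, \tag{S6}$$
and every unit interval far enough to the right meets $K$.

By Hadamard's theorem, for real $b_1,b_2\notin S$,
$$W'(b_1)-W'(b_2)=-(b_1-b_2)\int\frac{d\rho(b)}{(b_1-b)(b_2-b)}. \tag{S7}$$
Thus $\beta W$ is concave on each component of $\mathbb R\setminus K$. It lies below $F$ and equals $F$ at the finite endpoints. On a bounded component its slope is therefore bounded by the Lipschitz constant of $F$ there. It follows that $W$ is locally Lipschitz on $\mathbb R$, and that $W$ and $W'$ are $O(e^{-cb})$ as $b\to+\infty$.

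Take $b_0<\min(0,\min K)$ and put $\omega(k)=W(b_0+k^2)$. This function is even, Lipschitz, rapidly decaying, and smooth near $0$. The function $W+\operatorname{Re}(\frac23\kappa^3-b_0\kappa)$ is bounded and harmonic in $\operatorname{Re}\kappa>0$, so it is the Poisson integral of $\omega$. By (S1), $\rho$ has a density, given by
$$\pi\,d\rho(b_0+k^2)=\big(2k^2+b_0-\mathsf H\omega'(k)\big)\,dk,\qquad k>0. \tag{S8}$$
The same representation gives $h=O(|b|^{-1/2})$ and $h'=O(|b|^{-3/2})$ as $b\to-\infty$.

### 2.3 Truncation

Let $\phi^M=\phi$ on $(-\infty,M]$, continued linearly with the slope $-C$ from (1). Then $\phi^M\le\phi$ is a globally Lipschitz wall. For large $M$, this replacement changes $\psi$ only where both versions exceed $C_1$. So it changes none of $W_u$, $\rho_u$, $K_u$, $p(u)$ for $u\le u_0$.

### 2.4 Optimality and pressure

The norm $\|g\|^2$ is $1/2\pi$ times the Dirichlet integral of the harmonic extension of $g$ to $\mathbb C$. By Green's formula, the scalar product of $g\in C_c^\infty$ with $h$ is $-\int g\,d(\rho-\rho_{\rm Ai})$.

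By the decay estimates, cutoff and mollification approximate $h$ in this norm, with domination by $C\min(1,e^{-cb})$. In particular $\mathcal J(\rho)<\infty$. Any $\rho'$ with $\mathcal J(\rho')<\infty$ satisfies a bound like (S6) and has finite mass on the negative axis. We may therefore replace $g$ by $g-h$ in the definition of $\|\rho'-\rho_{\rm Ai}\|_*$. This gives
$$\mathcal J(\rho')+\int F\,d\rho'=\frac\beta2\|\rho'-\rho\|_*^2+\int\Omega\,d\rho'+\beta\int h\,d\rho_{\rm Ai}-\frac\beta2\|h\|^2. \tag{S9}$$
Hence $\rho$ is the unique minimizer.

Next, $\Sigma_\phi(u')\le\Sigma_\phi(u)+\int(F_{u'}-F_u)\,d\rho_u$. So $\Sigma_\phi$ is locally Lipschitz, with derivative (5) wherever it is differentiable. Also $\int F\,d\rho\le\Sigma_\phi\le\int F\,d\rho_{\rm Ai}$. By (S6), both $p(u)$ and $\Sigma_\phi(u)$ are $O(e^{cu})$ for $u\le u_0$. Thus $\Sigma_\phi(u)=\int_{-\infty}^up$.

We also need that $a\mapsto\Sigma_{\phi+a\tilde\phi}(u)$ is differentiable when $\tilde\phi$ is a Lipschitz wall. Let $\rho^a$ be the minimizer and $\tilde F(b)=\tilde\phi(u-b)$. By (S9),
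$$\tfrac\beta2\|\rho^a-\rho^0\|_*^2\le a\int\tilde F\,d(\rho^0-\rho^a)=O(a).$$
So $\rho^a\to\rho^0$ vaguely, and the uniform bounds give $\int\tilde F\,d\rho^a\to\int\tilde F\,d\rho^0$. The increment of $\Sigma$ lies between $a\int\tilde F\,d\rho^a$ and $a\int\tilde F\,d\rho^0$, which proves differentiability.

## 3. Details for the Section "Sum rule"

### 3.1 Proof of (8)

Take $b_0$ also below the spectrum of $V$. By (S4), (S8) and antisymmetry of $\mathsf H$,
$$2\pi\int\gamma\,d\rho=\int_{\mathbb R}\Gamma\,(2k^2+b_0)-\int_{\mathbb R}\Gamma\,\mathsf H\omega',$$
$$2\pi\int W\,d\nu=-\int_{\mathbb R}\omega'\,(k-\mathsf H\Gamma)=\int_{\mathbb R}\omega-\int_{\mathbb R}\Gamma\,\mathsf H\omega'.$$
Subtracting and using (S4) again,
$$\int\gamma\,d\rho-\int W\,d\nu=\frac{\langle V^2\rangle}8-\Big[\frac{b_0^2}8+\frac1{2\pi}\int\omega\Big]. \tag{S10}$$

It remains to show that the bracket is $p/\beta$. Put $a(k)=\omega'(k)/k$, which is bounded and rapidly decaying. We have $\mathsf H\omega'=k\mathsf Ha-\frac1\pi\int a$. The density (S8) vanishes near $k=0$, so $\int a=-\pi b_0$. The right side of (S8) is therefore $(2k^2-k\mathsf Ha)\,dk$.

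Since $F'=\beta W'$ almost everywhere on $K$, and $W'(b_0+k^2)=a(k)/2$,
$$\frac p\beta=-\int W'd\rho=-\frac1{4\pi}\int_{\mathbb R}a\,(2k^2-k\mathsf Ha)=\frac1{2\pi}\int\omega+\frac1{4\pi}\int ka\,\mathsf Ha.$$
Symmetrizing the double integral gives $\int ka\,\mathsf Ha=\frac1{2\pi}(\int a)^2=\pi b_0^2/2$. So the bracket is $p/\beta$. Multiplying (S10) by $\beta$ and adding $\int F\,d\nu$ gives (8). ∎

### 3.2 The infimum

Let $\Theta(b)=\min(1,e^{-cb/2})$. Apply the inequality $\mathcal E\ge p$ with $F$ replaced by $2F$, and then by $-\Theta$. This gives
$$\langle V^2\rangle\le\frac{16}\beta\big(\mathcal E_u(V)-p(u)\big)+Ce^{cu},\qquad\int\Theta\,d\nu\le\frac\beta8\langle V^2\rangle+C. \tag{S11}$$

Enumerate the bounded gaps of $S$, and let $S^n$ be $[\min S,\infty)$ with the first $n$ of them removed. Since $S$ has no isolated points, $S^n$ is the spectrum of a finite-gap potential $V_n$. Its Lyapunov exponent vanishes on $S$.

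The function $\Omega/\Theta$ is continuous, and vanishes on $S$ and at $+\infty$. So $\Omega\le\epsilon_n\Theta$ on $S^n$, with $\epsilon_n\to0$. By (8) and (S11),
$$\mathcal E_u(V_n)-p\le\epsilon_n\int\Theta\,d\nu_n\le\epsilon_n\big[2(\mathcal E_u(V_n)-p)+C\big].$$
Hence $\mathcal E_u(V_n)\to p$, and Theorem 2 is proved. ∎

For a Lipschitz wall and $u,u'$ in a compact set, $|F_u-F_{u'}|\le C|u-u'|\Theta$. Therefore
$$|\mathcal E_u(V)-\mathcal E_{u'}(V)|\le C|u-u'|\,(1+\langle V^2\rangle). \tag{S12}$$
With (S11), this shows that $p$ is locally Lipschitz. By Section 2.3 the same holds for every wall, which completes Proposition 1.

## 4. Details for the Section "Large deviations in a trap"

### 4.1 Reduction to blocks

As in [6], we cut the half-line into blocks. Work in the variable $y=tx$, with $t\ge1$. For $\ell\ge1$ put
$$I_j=[j\ell,(j+1)\ell],\qquad s_j=\min_{y\in I_j}U(y/t),\qquad u_j=u-s_j,\qquad\delta_j=\frac2{\sqrt{\beta t}}\operatorname{osc}_{I_j}\mathsf B.$$
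The noise acts as a quadratic form through integration by parts. With $L^2(I_j)$ norms,
$$\Big|\int_{I_j}V_t\varphi^2\Big|\le C\delta_j\|\varphi\|_2(\|\varphi'\|_2+\|\varphi\|_2)\le\tfrac12\|\varphi'\|_2^2+\theta_j\|\varphi\|_2^2,\qquad\theta_j=C(\delta_j+\delta_j^2). \tag{S13}$$
Almost surely $\theta_j=O(\log j)$, while $s_j$ grows at least like a power. So $\mathcal H_t$ is defined by a closed semibounded form and has discrete spectrum. Dirichlet–Neumann bracketing applies to it.

For $v\in L^2(\mathbb R_+)$, let $v_j$ be the periodic extension of $v|_{I_j}$, and let $\nu_j$ be its density of states.

**Lemma 1.** *Let $\phi$ be a Lipschitz wall and $\epsilon>0$. For every large enough $\ell$ there are random variables $Z_t\ge0$, depending only on $\mathsf B$, with $\limsup_t t^{-1}\mathbb EZ_t\le\epsilon$, such that almost surely, for all $v\in L^2(\mathbb R_+)$,*
$$\Big|\operatorname{Tr}F_u(\mathcal H_t+v)-\ell\sum_j\int F_{u_j}\,d\nu_j\Big|\le\epsilon\int v^2+Z_t.$$

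*Proof.* The wall is a difference of two nondecreasing Lipschitz walls. We may thus assume that $F=F_u$ is nonnegative and nonincreasing. The trace then lies between $\sum_j\operatorname{Tr}F(H_j^D)$ and $\sum_j\operatorname{Tr}F(H_j^N)$, where $H_j^{D}$ and $H_j^N$ are the restrictions of $\mathcal H_t+v$ to $I_j$.

Let $\bar H_j^{D},\bar H_j^N$ be $-\partial^2+v+s_j$ with the same boundary conditions. Put $\Lambda=1+\|v\|_{L^2(I_j)}$.

*Boundary conditions.* The Gagliardo–Nirenberg inequality gives $\bar H_j^N\ge s_j-C_0\Lambda^{4/3}$, with $C_0$ independent of $\ell$. By (S2), both traces $\operatorname{Tr}F(\bar H_j^{D})$ and $\operatorname{Tr}F(\bar H_j^N)$ differ from $\ell\int F_{u_j}d\nu_j$ by at most
$$2F(s_j-C_0\Lambda^{4/3})\le\frac\epsilon2\int_{I_j}v^2+C_\epsilon e^{-cs_j/2}.$$
To check this inequality, use the decay of $F$ when $C_0\Lambda^{4/3}\le s_j/2$. Otherwise the left side is at most $C\Lambda^{4/3}$. This is absorbed by the first term unless $\Lambda$, and hence $s_j$, is bounded.

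The constant $C_\epsilon$ does not depend on $\ell$, and $t^{-1}\sum_je^{-cs_j/2}\to\ell^{-1}\int e^{-cU/2}$. So the second terms sum to at most $\epsilon t$ when $\ell$, and then $t$, are large.

*Removing the noise.* From now on constants may depend on $\ell$ and $\epsilon$. By (S13), all four block operators are bounded below by $A+s_j-\theta_j$, where $A=-\frac12\partial^2+v$ with Neumann conditions.

We have $A\ge-C\Lambda^{4/3}$. Moreover, the $n$-th eigenvalue of $A$ is at least $n^2/C$ once $n\ge C\Lambda^{1/2}$. To see this, cut $I_j$ into at most $2n$ pieces $J$ with $|J|\le\ell/n$ and $\int_J|v|\le\sqrt\ell\,\Lambda/n$. A function of mean zero on every piece satisfies $\sup_J\varphi^2\le|J|\int_J\varphi'^2$. For $n^2\ge4\ell^{3/2}\Lambda$ its energy is at least $\frac14(n/\ell)^2\|\varphi\|_2^2$, and min–max gives the claim.

Summing over eigenvalues, each of the four traces is at most
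$$Ce^{-cs_j/3}+C\big(\Lambda^{11/6}+\theta_j^2\big)\,\mathbf 1\{\theta_j+C\Lambda^{4/3}>s_j/2\}. \tag{S14}$$
Define
$$Y_j=\sup_v\Big(\max_{\#\in\{D,N\}}\big|\operatorname{Tr}F(H_j^\#)-\operatorname{Tr}F(\bar H_j^\#)\big|-\frac\epsilon2\int_{I_j}v^2\Big)_+.$$
Since $11/6<2$, only $\Lambda\le C(1+\theta_j)$ contributes to the supremum. Hence
$$Y_j\le Ce^{-cs_j/3}+C(1+\theta_j)^2\,\mathbf 1\{s_j\le C(1+\theta_j)^{4/3}\}.$$
All moments of $\theta_j$ are bounded uniformly in $j$ and $t$. So $\mathbb EY_j^2\le C_n(1+|s_j|)^{-n}$ for every $n$.

Now let $j\ell/t$ stay bounded, and work on $\{\theta_j\le1\}$. The relevant $v$ form a bounded set. By (S13) and min–max, each eigenvalue $b$ of $\bar H_j^\#$ moves by at most $C\delta_j(1+|b|)+\operatorname{osc}_{I_j}U(\cdot/t)$. The eigenvalues grow quadratically and $F$ decays exponentially, so $Y_j\to0$ in probability, uniformly over such $j$. Together with the moment bound, this gives $t^{-1}\sum_j\mathbb EY_j\to0$.

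Take $Z_t=\sum_j(C_\epsilon e^{-cs_j/2}+Y_j)$. ∎

### 4.2 Lower bound in (6)

Replace $\phi$ by the truncation of Section 2.3, with $u_0=u-\min U$. This can only decrease $\sf L$, and it leaves $p$ unchanged.

Let $\mathbb Q$ have finite entropy, and take the coupling (S5). Put $D_j=\mathcal E_{u_j}(v_j)-p(u_j)\ge0$, computed with the truncated wall. Lemma 1 and (S11) give
$$\frac{\sf L}t+\frac\beta8\int v^2\ge\ell\sum_j\Big[p(u_j)+\Big(1-\frac{16\epsilon}\beta\Big)D_j-C\epsilon e^{-cs_j}\Big]-Z_t.$$
Take $\epsilon<\beta/32$, then $\ell$ large, then $t$ large. The Riemann sums converge, so uniformly in $\mathbb Q$,
$$\frac{\mathbb E_{\mathbb Q}{\sf L}+{\rm Ent}(\mathbb Q)}{t^2}\ge\Sigma^U_\phi(u)+\frac\ell{2t}\sum_j\mathbb ED_j-C\epsilon. \tag{S15}$$
Here $C$ depends on neither $\epsilon$ nor $\ell$, and (S15) holds for the original $\sf L$ as well.

For $\mathbb Q\propto e^{-\sf L}\mathbf 1\{|{\sf L}|\le n\}\,\mathbb P$, the numerator is $-\log\mathbb E[e^{-\sf L};|{\sf L}|\le n]$. Letting $n\to\infty$ shows that $\mathbb Ee^{-\sf L}$ is finite for large $t$, and proves the lower bound.

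### 4.3 Upper bound in (6)

Fix $\epsilon>0$. Choose $X$ so that $|p(u-U(x))|+|\mathcal E_{u-U(x)}(0)|$ has integral less than $\epsilon$ over $x>X$.

By Section 3.2, we can cut $[0,X]$ into finitely many intervals and choose on each a finite-gap potential $V$ such that
$$\mathcal E_{u-U(x)}(V)\le p(u-U(x))+\epsilon/X.$$
Let $R$ bound all these potentials. Fix a truncation level $M$ that is large enough for Section 2.3 and satisfies $u-M<\min U-1-R$.

On each block with $j\ell/t\le X$, let $v$ be a copy of $V|_{[0,\ell]}$, where $V$ is the potential assigned to $j\ell/t$. Put $v=0$ elsewhere. By (S2) and the definition of the density of states, the cost of the periodic extension of $V|_{[0,\ell]}$ tends to that of $V$ as $\ell\to\infty$. By (S12), this convergence is locally uniform in $u$.

Consider the event $\mathcal A=\{\theta_j\le1+s_j-\min U\text{ for all }j\}$. It is invariant under $\mathsf B\to-\mathsf B$. Since $\mathbb E\theta_j^n=O(t^{-n/2})$ for all $n$, a union bound gives $\mathbb P(\mathcal A)\to1$. On $\mathcal A$ we have $\mathcal H_t+v\ge\min U-1-R$, so the truncation has no effect there.

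Apply the Cameron–Martin formula, and then Jensen's inequality conditionally on $\mathcal A$. The stochastic integral has conditional mean zero by symmetry. We obtain
$$-\log\mathbb Ee^{-\sf L}\le t\,\mathbb E\big[\operatorname{Tr}F_u(\mathcal H_t+v)\mid\mathcal A\big]+\frac{\beta t}8\int v^2-\log\mathbb P(\mathcal A).$$
Use Lemma 1 for $\phi^M$, with accuracy $\epsilon/(1+R^2X)$ and with $\ell$ large. For large $t$ the right side is at most $t^2(\Sigma_\phi^U(u)+C\epsilon)$, with $C$ absolute. This proves (6).

### 4.4 The large deviation principles

Let $\phi,\tilde\phi$ be Lipschitz walls. By Theorem 2, the function $a\mapsto p_{\phi+a\tilde\phi}(s)$ is concave. By Section 2.4, its integral over any left half-line of $s$ is differentiable at $a=0$. The jump of its derivative at $a=0$ has a fixed sign, so it vanishes for almost every $s$.

Under the extra hypothesis on $U$, it follows that $a\mapsto\Sigma^U_{\phi+a\tilde\phi}(u)$ is differentiable. The Gärtner–Ellis theorem gives (b). It also gives the joint principle for any finite family of test functions in $C_c^\infty$.

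The Dawson–Gärtner theorem [22, §4.6] then gives (a), because the positive measures form a closed subset of the algebraic dual of $C_c^\infty$. For $U(x)=x$ the rate function is the double Legendre transform of $\mathcal J$. It equals $\mathcal J$, since $\mathcal J$ is convex and lower semicontinuous. ∎

## 5. Details for the Section "The tilted noise"

The next lemma adapts Kotani's argument [17] to minimizing sequences.

**Lemma 2.** *Let $\phi$ be a Lipschitz wall and $u_n\to u$. Let $V_n$ be admissible periodic potentials with $\mathcal E_{u_n}(V_n)-p(u_n)\to0$. Then the laws of uniformly random translates of $V_n$ are tight. Every limit is stationary and carried by $\mathcal R_u$.*

*Proof.* By (S11), $\langle V_n^2\rangle$ is bounded. This gives tightness, and every limit $V$ is stationary with $\mathbb E\int_0^1V^2<\infty$. By (S12) and (8),
$$\int\Omega_u\,d\nu_n\to0,\qquad\int\gamma_n\,d\rho_u\to0.$$

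*Weyl functions.* By recurrence, there are almost surely infinitely many disjoint unit intervals, in each direction, on which $\int|V|$ is bounded by a common constant. On each of them, two solutions of Wronskian one have total $L^2$ mass bounded below. So $V$ is limit point at both ends.

Transfer matrices, written with quasi-derivatives, depend continuously on the primitive of the potential. The Weyl discs of $V$ shrink to points. Hence the Weyl functions converge whenever the potentials converge to $V$.

*Lyapunov exponents.* Along a subsequence, $\gamma_n$ converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic $\gamma\ge0$, and $\nu_n\to\nu=\frac1{2\pi}\Delta\gamma$ vaguely. The convergence also holds in $L^1_{\rm loc}(\mathbb R)$. This follows from the local Riesz decomposition, because $b'\mapsto\log|\cdot-b'|$ is continuous into that space.

By Fatou's lemma, $\gamma=0$ almost everywhere on $\{\rho_u>0\}$. Also $\int\Omega_u\,d\nu=0$, and $\nu$ has no atoms because $\gamma\ge0$. Thus $\operatorname{supp}\nu\subset\hat K_u$.

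*Passing to the limit in (S3).* By Fatou's lemma, the three identities become inequalities "$\le$", with expectation over $V$ on the left.

The function $\partial_\epsilon\gamma(b+i\epsilon)$ is nonnegative and harmonic, so it has a finite limit as $\epsilon\downarrow0$ for almost every $b$. If in addition $\gamma(b)=0$, then $\gamma(b+i\epsilon)/\epsilon$ has the same limit. Apply Fatou's lemma to the first and third inequalities, and then Fubini's theorem. Almost surely, for almost every $b\in\{\rho_u>0\}$,
$$\operatorname{Im}m_\pm(b+i0)>0,\qquad m_+(b+i0)=-\overline{m_-(b+i0)}.$$
In particular the spectrum contains $S_u$.

Off $\operatorname{supp}\nu$, the function $\gamma$ is harmonic and symmetric under conjugation, so $\partial_\epsilon\gamma\to0$ locally uniformly there. By stationarity, the second inequality holds at every base point. Stone's formula then shows that there is almost surely no spectrum off $\operatorname{supp}\nu$. ∎

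*Proof of Theorem 3.* The tilted law has finite entropy, because $\mathbb Ee^{-2\sf L}<\infty$. For this law the numerator in (S15) is $-\log\mathbb Ee^{-\sf L}$. By (6), we can let $\epsilon\to0$ and $\ell\to\infty$ slowly with $t$, so that $\ell/t\to0$ and $\frac\ell t\sum_j\mathbb ED_j\to0$.

Let $I_j$ be the block containing $tx$. Then $D_j\to0$ and $u_j-(u-U(x))\to0$ in probability.

In the coupling (S5), the Brownian part seen from $tx$ tends to zero, since $x$ is independent of $\mathsf B$. With probability tending to one, $v$ agrees with $v_j$ on any fixed window around $tx$. Except in the last block, the position of $tx$ in its block is uniform. We may therefore replace $V_t(tx+\cdot)$ by a uniformly random translate of $v_j$.

Let $\mathsf P_j$ be the law of this translate given $v_j$. By (S11), the triple $(j\ell/t,D_j,\mathsf P_j)$ is tight. Take a Skorokhod representation of a convergent subsequence, and apply Lemma 2 to each realization. The truncation has not changed the sets $\mathcal R_{u-U(x)}$, so the theorem follows. ∎

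## 6. Details for the Section "Range of validity of the WKB method"

*(a) ⇔ (b).* For a constant potential $v$, the density of states is positive on $(v,\infty)$, and $\gamma(b)=\sqrt{(v-b)_+}$. By (8), $p\le p^{\rm WKB}$, and
$$\mathcal E_u(v)=p(u)\iff S_u\subset[v,\infty)\subset K_u. \tag{S16}$$
Put $\Psi(z)=\frac\beta8z^2+\frac1\pi\int_0^\infty\phi(z-k^2)\,dk$. This function is superlinear, $\Psi'=\frac\beta4\tau$, and
$$p^{\rm WKB}(u)=\frac\beta8u^2+\min_z\Big[\Psi(z)-\frac\beta4uz\Big].$$
So $p^{\rm WKB}$ is continuous. Hence (a) holds exactly when $p=p^{\rm WKB}$ everywhere, which by (S16) is (b). If (a) fails, the nonnegative continuous function $p^{\rm WKB}-p$ is positive somewhere. This gives the last assertion of the theorem.

*(b) ⇒ (c).* By (S16), the minimizers in (9) form an interval for every $u$. So every supporting line of $\Psi$ touches it along an interval. A superlinear function with this property equals its convex envelope. Hence $\tau$ is nondecreasing.

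*(c) ⇒ (b).* This step is the duality computation of [1]. Let $z(\cdot)$ be a nondecreasing right inverse of $\tau$. The difference $z(s)-s$ decays exponentially at $-\infty$. Define
$$W(\zeta)=W_{\rm Ai}(\zeta)+\int_{-\infty}^u\operatorname{Re}\Big[\sqrt{u-z(s)-\zeta}-\sqrt{u-s-\zeta}\Big]ds.$$
The integrand is bounded by $|z(s)-s|^{1/2}$, so the integral is bounded and continuous. The Riesz measures of the subtracted terms add up to $\rho_{\rm Ai}$. Thus $W$ is subharmonic, with Riesz measure carried by $[u-z(u),\infty)$.

Fubini's theorem and Abel inversion give
$$\int_{\mathbb R}\Big[\sqrt{(y-z(s))_+}-\sqrt{(y-s)_+}\Big]ds=\int_{-\infty}^y\frac{\tau(z)-z}{2\sqrt{y-z}}\,dz=\frac{\phi(y)}\beta.$$
Taking $y=u-b$ yields
$$F_u(b)-\beta W(b)=\beta\int_u^\infty\sqrt{(u-b-z(s))_+}\,ds.$$
The right side is nonnegative, and vanishes for $b\ge u-z(u)$. By Proposition 1, $W=W_u$, and (b) holds. ∎

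## 7. Details for the Section "Pulled walls"

### 7.1 At most one gap for $T>0$

Here $F'=\beta\lambda n$, with $n(b)=(1+e^{(b-u)/T})^{-1}$. Suppose that $\Omega$ has two distinct local maxima $b_1,b_2\notin S$. At both points $W'=\lambda n$ and $|W''|\le\lambda|n'|$. By (S7) and the strict Cauchy–Schwarz inequality,
$$\lambda^2\Big(\frac{n(b_1)-n(b_2)}{b_1-b_2}\Big)^2<W''(b_1)W''(b_2)\le\lambda^2n'(b_1)n'(b_2).$$
But the left side equals $\lambda^2n'(b_1)n'(b_2)(\sinh s/s)^2$, with $s=(b_1-b_2)/2T$. This is a contradiction.

Consequently $K\setminus S$ contains no interval, and $K$ has at most one bounded gap. Therefore $\hat K=S$, and $S$ has one of the two stated forms. Inside $S$, the function $W=F/\beta$ is real analytic. By reflection the density is also real analytic there, so it is positive almost everywhere on $S$.

Finally,
$$\tau'(z)=1-\frac\lambda{\pi\sqrt T}\int_0^\infty\frac{dy}{\cosh^2((z/T-y^2)/2)}.$$
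Theorem 4 now gives (ii) for $T>0$.

### 7.2 The linear wall

If $u\le-\lambda^2/3$, then $\frac23\kappa^3\ge\lambda(u+\kappa^2)_+$ for all $\kappa\ge0$, with equality for at most one $\kappa>0$. Thus $W=W_{\rm Ai}$, $\hat K=S=[0,\infty)$, and $\Sigma_\phi(u)=0$.

For $k\in(0,1)$, define the edges by (12). Then $d=e_3-q^2r$. Put $R(\zeta)=\prod_i(e_i-\zeta)$ and $\sqrt R=\prod_i\sqrt{e_i-\zeta}$. In the upper half-plane, define $\mathsf g$ by
$$\mathsf g'(\zeta)=\frac{\zeta-d}{2\sqrt{R(\zeta)}},\qquad \mathsf g(\zeta)=(-\zeta)^{1/2}-\frac{M_2}{12}(-\zeta)^{-3/2}+\frac{M_3}{30}(-\zeta)^{-5/2}+O(|\zeta|^{-7/2}). \tag{S17}$$
The expansion fixes the integration constant. There is no term in $(-\zeta)^{-1/2}$ because $M_1=0$.

Substitute $b=e_3-q^2\operatorname{dn}^2(\cdot,\sqrt{1-k^2})$ in the band, and $b=e_3-q^2k^2\operatorname{sn}^2(\cdot,k)$ in the gap. With Legendre's relation, this gives
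$$\int_{e_1}^{e_2}\frac{b-d}{\sqrt{|R|}}\,db=0,\qquad\int_{e_2}^{e_3}\frac{db}{2\sqrt{|R|}}=\frac{\mathbf K}q,\qquad\int_{e_2}^{e_3}\frac{b-d}{2\sqrt{|R|}}\,db=q(r\mathbf K-\mathbf K+\mathbf E)=\lambda.$$
In particular $e_1<d<e_2$. The boundary values of $\mathsf g$ are therefore:

- real and decreasing to $\lambda$ on $(-\infty,e_1)$;
- $\lambda-i\pi\rho$ with $\rho>0$ on $(e_1,e_2)$;
- real and decreasing from $\lambda$ to $0$ on $(e_2,e_3)$;
- $-i\pi\rho$ with $\rho>0$ on $(e_3,\infty)$.

Let $W=\operatorname{Re}\int_{e_3}^\zeta\mathsf g$, extended by symmetry. It is subharmonic with Riesz density $\rho$, and $W-W_{\rm Ai}$ is bounded.

Define $u\in(e_2,e_3)$ by $\lambda(u-e_2)=\int_{e_2}^{e_3}\mathsf g$. Then $W=-\lambda(u-b)_+$ on both bands. By strict concavity, $W<-\lambda(u-b)_+$ elsewhere on $\mathbb R$. Proposition 1 gives $W=W_u$ and $K=S=[e_1,e_2]\cup[e_3,\infty)$.

Integrating by parts, and using $3b(b-d)=-R'(b)+d(b-d)+M_2/2$, we get
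$$\lambda u=\int_{e_2}^{e_3}\frac{b(b-d)}{2\sqrt{|R|}}\,db=\frac{\lambda d}3+\frac{M_2\mathbf K}{6q}.$$
Here $M_2=2q^4[2(1+k^2)r-k^2-3r^2]$. It follows that $u\to\infty$ as $k\to0$, and that $u\to-\lambda^2/3$ as $k\to1$. The continuous map $k\mapsto u$ is injective, because $u$ determines the support and the support determines $k$. So it is a bijection onto $(-\lambda^2/3,\infty)$.

The function $\mathsf g^2+\zeta$ extends analytically off $[e_1,e_2]$ and vanishes at infinity. Hence
$$\mathsf g^2+\zeta=2\lambda\int_{e_1}^{e_2}\frac{\rho(b)\,db}{\zeta-b}.$$
Comparison with (S17) gives $\lambda\int_{e_1}^{e_2}\rho=M_2/12$ and $\lambda\int_{e_1}^{e_2}b\rho=M_3/30$. The first identity and (5) give the pressure.

These formulas imply the scaling $\Sigma(u;\lambda)=\lambda^6\Sigma(u/\lambda^2;1)$. By Section 2.4, $\lambda\partial_\lambda\Sigma=\int F\,d\rho$. Therefore
$$6\Sigma=2up+\int F\,d\rho=3up+\frac{\beta M_3}{30}.$$
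This proves (iii), and also (ii) at $T=0$.

### 7.3 Identification of the potential

We use the classical argument of [23]. Let $V\in\mathcal R_u$, and suppose that $S$ has one gap. For each $y$, the Herglotz function $G(y,y;\zeta)$ is real off $S$ and purely imaginary almost everywhere on $S$. It is positive below $e_1$, increasing in the gap, and asymptotic to $1/(2\sqrt{-\zeta})$ at $-\infty$. Its exponential representation gives
$$G=\frac{\mu(y)-\zeta}{2\sqrt{R(\zeta)}},\qquad\mu(y)\in[e_2,e_3].$$
Insert this in the identity $-2GG''+G'^2+4(V-\zeta)G^2=1$, where derivatives are taken in $y$. We find
$$V=e_1+e_2+e_3-2\mu,\qquad\mu'^2=4R(\mu),\qquad\mu''=2R'(\mu).$$
The solutions are the translates of (11). If there is no gap, the same argument gives $G=1/(2\sqrt{e_1-\zeta})$ and $V=e_1$.

A periodic orbit carries only one stationary law. So all limits in Theorem 3 coincide, which completes the proof of Theorem 5. ∎
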